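# Wavelet Estimation with Shifted Exponential Noise: Ideal Absolute Error without a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet thresholding pays a logarithmic factor for not knowing which coefficients are large, and under shifted exponential noise the factor is larger than under Gaussian noise. We show that, in absolute error, this price can be avoided altogether. Suppose the noise level σ is known, and the basis is Haar or a periodized, compactly supported, orthonormal wavelet basis with a continuous scaling function. Then a single estimator comes within a constant factor of σ plus the ℓ₁ risk of the keep-or-kill oracle, for every signal and every sample size n. For signals with at most k nonzero wavelet coefficients, the minimax squared error is of order σ²k min{k, log(en/k)}, which stays bounded as n grows. For Haar we find its exact asymptotics: when log n ≪ k ≪ n, the constant 2 of the Gaussian formula 2σ²k log(n/k) becomes log 2. No fast algorithm is claimed.

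## 1. INTRODUCTION

We study the regression model

$$y_i=f_i+\epsilon_i,\qquad i=1,\dots,n,\quad n=2^J\ge2,\tag{1}$$

where the $\epsilon_i$ are independent with density $\sigma^{-1}e^{-(x/\sigma+1)}1_{x>-\sigma}$ and $\sigma$ is known.

For Gaussian noise, Donoho and Johnstone (1994) showed that thresholding comes within a factor $2\log n+1$ of the squared error of an oracle that knows which wavelet coefficients to keep. Wu (1999) took up model (1). There the thresholds at the finest levels must be of order $\log n$, and the factor becomes of order $\log^2 n$. Averkamp and Houdré (2003, 2005) developed the theory of thresholding for wide classes of noise. In all these results the logarithm pays for a search among $n$ coefficients.

Model (1) combines two features that thresholding does not use. The noise has a floor, and a wavelet sums to zero. The positive part of a wavelet can hide in the heavy right tail of the noise, but its negative part pushes observations below the floor. So we ask: *does the search for the large coefficients have to cost more than a constant factor?*

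Our answer is as follows, for the bases described in Section 2.1.

(1) In absolute error it does not. The oracle can be matched up to a constant, with no restriction on the positions of the coefficients.

(2) For $k$ nonzero coefficients, the minimax risk under the loss $\|\cdot\|_p^p$, $1\le p<\infty$, is of order $\sigma^pk\min\{k,\log(en/k)\}^{p-1}$.

(3) For Haar and $p=2$, the minimax risk can be evaluated exactly as $k\to\infty$ and $k/n\to0$.

One-sided errors are known to speed up the estimation of smooth functions. Jirak, Meister and Reiß (2014) obtain adaptive rates over Hölder classes. Reiß and Schmidt-Hieber (2020) study wavelet priors in the Poisson version of (1) and reach the adaptive $L^1$ rate up to a logarithm. Sousa and Garcia (2021) compute Bayes rules from the joint likelihood of the wavelet coefficients.

The closest general oracle inequalities that we know are those of Baraud, Birgé and Sart (2017), whose method also exploits irregular errors. They charge each model a weight $\Delta$ with $\sum e^{-\Delta}\le1$. For arbitrary supports of size $k$, this charge is of order $k\log(en/k)$. It falls to order $k$ if the supports must be trees, as in Donoho (1997) and Cohen, Dahmen, Daubechies and DeVore (2001). We obtain order $k$ for all supports.

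Two ideas are borrowed. Judging a candidate by its residuals on many scales is familiar from Davies and Kovac (2001). Our union bound over connected sets is the one used for greedy lattice animals by Cox, Gandolfi, Griffin and Kesten (1993). The new ingredient is a deterministic inequality, Lemma 3. It shows that two candidates cannot be far apart if the residuals of each look like noise *near its own coefficients*.

Section 2 defines the estimator and Section 3 states the results. Section 4 discusses the assumptions, and Section 5 concludes. All proofs are in the appendix.

## 2. WAVELETS AND THE ESTIMATOR

### 2.1 Wavelets

Indices are cyclic, and all norms are unnormalized. A dyadic interval of level $j$, $0\le j\le J$, has $2^{J-j}$ points. The interval of level 0 is the *root*, and the two halves of an interval are its *children*.

The basis is orthonormal. It consists of a constant vector and one wavelet $\psi_\lambda$ for each dyadic interval $\lambda$ of level less than $J$. Let $V_j$ be the span of the constant and the wavelets of levels below $j$. We assume the following, with $S$ and $K$ independent of $n$.

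**(W1)** $\psi_\lambda$ vanishes outside the *block* of $\lambda$, which consists of $\lambda$ and the next $S-1$ intervals of its level.

**(W2)** If $I$ has level $j$ and $w\in V_j$, then $\max_{i\in I}|w_i|\le K|I|^{-1}\sum_{i\in I}|w_i|$.

The Haar basis has $S=K=1$. The next lemma covers the other usual bases, including D4 and S8.

**Lemma 1.** *Conditions (W1) and (W2) hold for the periodized discrete wavelet transform of any finite real filter with a continuous orthonormal scaling function.*

### 2.2 Measures of risk

For $g\in\mathbb R^n$ put
$$T(g)=\{\lambda:\langle g,\psi_\lambda\rangle\ne0\},\qquad k(g)=|T(g)|,\qquad \Theta_k=\{g:k(g)\le k\}.$$
The constant component is unrestricted. Our benchmark is

$$D(f)=\min_g\big\{1+k(g)+\|f-g\|_1/\sigma\big\}\in[1,n].$$

It charges one unit per coefficient, wherever the coefficient lies. The minimax risk is
$$\mathcal R_p(k,n)=\inf_{\hat f}\sup_{f\in\Theta_k}E\|\hat f-f\|_p^p .$$

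### 2.3 Selection rule

To define the estimator, replace $y$ by $y/\sigma+1$ and $f$ by $f/\sigma$. Then $y=f+\xi$ with standard exponential $\xi_i$. The result is multiplied by $\sigma$ at the end.

A candidate $g$ can fail by being too high or too low. The first failure is measured by

$$N(g)=\#\{i:g_i>y_i\}+\|(g-y)_+\|_1 .$$

For the second, define the *room* above $g$ on an interval $I$ of level $j$:

$$H_I(g)=\sup\big\{\|w_+\|_1:\ w\in V_j|_I,\ \ w_+\le(y-g)_+\text{ on }I,\ \ \|w\|_1\le4\|w_+\|_1\big\}.$$

For Haar this is $|I|\min_I(y-g)_+$. For a singleton $\{i\}$ it is $(y_i-g_i)_+$ in every basis.

Join each dyadic interval to its parent, its children and its two neighbors on the same level. This gives a graph $G$ of degree at most 5. The *anchors* of $g$ are the root and the members of $T(g)$. A set $\mathcal C$ of intervals is *attached to $g$* if each of its connected components in $G$ contains an anchor of $g$. Put

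$$Z(g)=\max_{\mathcal C,\mathcal F}\Big\{\sum_{I\in\mathcal F}H_I(g)-\gamma|\mathcal C|\Big\}.$$

Here $\mathcal C$ ranges over attached sets, including the empty set, and $\mathcal F$ ranges over families of pairwise disjoint members of $\mathcal C$. The constant is $\gamma=4\log\{50(1+2\sqrt Q)\}$, where $Q=(1+16K)^{K^2}$.

Our estimator $\hat f$ minimizes, to within 1, the criterion

$$\Gamma(g)=1+k(g)+N(g)+Z(g).$$

The penalty per coefficient does not depend on $n$.

For losses other than $\ell_1$ we add one step. Write $|u|_{(i)}$ for the $i$th largest absolute entry of $u$. Let $\tilde f$ be a point nearest to $\hat f$ in $\ell_1$ within

$$\mathcal K=\{g:\ |y-g|_{(i)}\le5\log(en/i)\ \text{ for all } i\}.$$

All criteria in this paper are semialgebraic in $(y,g)$, so these choices can be made measurably.

## 3. ESTIMATION WITHOUT THE LOGARITHM

We assume model (1), (W1) and (W2). Positive constants $c,C$ depend only on $S$, $K$ and, where it occurs, $p$.

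**Theorem 1.** *For all $n$, all $f\in\mathbb R^n$ and all $x\ge0$,*

$$P\big\{\|\hat f-f\|_1>C\sigma(D(f)+x)\big\}\le e^{-x},\qquad E\|\hat f-f\|_1\le C\sigma D(f).$$

Thus $k$ coefficients at unknown positions are recovered with total absolute error $O(\sigma k)$.

To compare with the oracle, let $P_T$ be the projection on a set $T$ of basis vectors. The ideal keep-or-kill risk in absolute error is
$$R_1(DP,f)=\min_TE\|P_Ty-f\|_1 .$$

**Corollary 1.** *For all $n$ and $f$,*
$$E\|\hat f-f\|_1\le C\{\sigma+R_1(DP,f)\}.$$

For the other losses, put $\rho_p(D)=D\min\{D,\log(en/D)\}^{p-1}$.

**Theorem 2.** *For $1\le p<\infty$ and $1\le k<n$,*

$$c\,\sigma^p\rho_p(k)\le\mathcal R_p(k,n)\le C\sigma^p\rho_p(k).$$

*The upper bound is attained by $\tilde f$, which depends on neither $k$ nor $p$. More generally, $E\|\tilde f-f\|_p^p\le C\sigma^p\rho_p(D)$ whenever $D(f)\le D\le n$.*

In squared error the order is $\sigma^2k^2$ until $k$ reaches $\log n$, and $\sigma^2k\log(en/k)$ afterwards. For Haar we can give the constants. Define

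$$\Phi(a,\ell)=\max\Big\{\sum x_i^2:\ 0\le x_i\le\ell,\ \sum x_i\le a\Big\}=\ell^2\big(\lfloor a/\ell\rfloor+(a/\ell-\lfloor a/\ell\rfloor)^2\big).$$

**Theorem 3.** *For the Haar basis, as $k\to\infty$ and $k/n\to0$,*

$$\mathcal R_2(k,n)\sim\sigma^2\,\Phi\big(k\log2,\ \log(n/k)\big).$$

*In particular, $\mathcal R_2\sim\sigma^2(k\log2)^2$ if $k\le\log_2n$, and $\mathcal R_2\sim(\log2)\,\sigma^2k\log(n/k)$ if $k/\log n\to\infty$.*

The Gaussian value is $2\sigma^2k\log(n/k)$ (Donoho, Johnstone, Hoch and Stern 1992). So shifted exponential noise, despite its heavier tail, is easier than Gaussian noise of the same variance.

The least favorable signals explain the constant. A positive spike of height $h\sigma$ can hide among about $e^h$ positions. Spreading its compensating negative mass over these positions takes about $h/\log2$ Haar coefficients.

## 4. DISCUSSION

### 4.1 Oracle and ideal risk

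The choice of loss matters in Corollary 1. On $\Theta_k$ the ideal squared error is at most $(k+1)\sigma^2$. Theorem 2 with $k\asymp\log n$ therefore shows that some logarithmic factor is unavoidable in squared error.

Theorem 1 also gives rates over function classes. Let $\beta_\lambda=n^{-1}|\langle f,\psi_\lambda\rangle|\,\|\psi_\lambda\|_1$. Suppose that $\#\{\lambda:\beta_\lambda>t\}\le(M/t)^\tau$ for all $t>0$, where $\tau=1/(1+\alpha)$ and $\alpha>0$. Keeping the terms with $\beta_\lambda>\sigma/n$ gives $\sigma D(f)/n\le\sigma/n+\sum_\lambda\min(\beta_\lambda,\sigma/n)$. Hence

$$n^{-1}E\|\hat f-f\|_1\le C\Big\{\frac\sigma n+\frac{M^\tau}{1-\tau}\Big(\frac\sigma n\Big)^{\alpha/(1+\alpha)}\Big\}.$$

This is the rate known for Hölder smoothness $\alpha$. Here it holds with no logarithm under a condition that ignores the levels and positions of the coefficients.

### 4.2 The role of the floor and of the wavelets

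The phenomenon disappears if we change the noise or use thresholding.

**Proposition 1.** *Take the Haar basis or a fixed filter as in Lemma 1.*

*(a) If the errors are i.i.d. with a fixed density that is positive on all of $\mathbb R$, then $\mathcal R_1(1,n)\to\infty$.*

*(b) In model (1), hard or soft thresholding with any nonrandom thresholds has maximal risk at least $c\sigma^p\log^pn$ over $\Theta_1$, for $p=1,2$ and large $n$.*

The basis matters too. A spike of height $h\sigma$ has likelihood ratio at most $e^h$ against $f=0$, so it cannot be located when $h=\frac12\log n$. Theorem 1 therefore fails for sparsity in the coordinate basis, and for step functions with two arbitrary jumps.

### 4.3 Other one-sided noise

Theorem 1 and the upper bound in Theorem 2 use only that the $\xi_i$ are independent and nonnegative, with $P(\xi_i\ge x)\le e^{-x}$ and $P(\xi_i<x)\le x$ for $x\ge0$. Replacing the last bound by $\kappa x$ changes only the constants. These results thus extend to the estimation of the lower boundary of the data under unknown, non-identical error laws satisfying the two inequalities.

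## 5. CONCLUSION

Under shifted exponential noise of known level, the absolute error of the wavelet oracle can be matched up to a constant. In squared error the price of an unknown support of size $k$ is of order $\min\{k,\log(en/k)\}$. Our estimator is defined by a combinatorial search, and its constants are not optimized. We have not found a fast algorithm, nor the sharp constant for wavelets other than Haar.

## 6. APPENDIX

We use the normalization $y=f+\xi$ of Section 2.3, except in Corollary 1 and Proposition 1, where we keep the centered errors and take $\sigma=1$.

**Proof of Lemma 1.** Let the filter have length $S$, so that its scaling function $\varphi$ has support $[0,S-1]$ and integral 1. Condition (W1) is immediate from the pyramid recursion.

On a dyadic interval with $2^t$ points, a member of the corresponding $V_j$ has the form

$$\sum_{m=0}^{S-2}c_m\varphi_t(i+m2^t),\quad 0\le i<2^t,\qquad\text{where }\ \varphi_t(i)=\int\varphi(2^{-t}(i+x))\varphi(x)\,dx .$$

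As $t\to\infty$, the step functions $x\mapsto\varphi_t(\lfloor2^tx\rfloor+m2^t)$ converge uniformly on $[0,1)$ to $\varphi(x+m)$. The functions $\varphi(x+m)$, $0\le m\le S-2$, are linearly independent on $[0,1]$ (Meyer 1991; Lemarié and Malgouyres 1991).

So for $t\ge t_0$ the maximum and the mean of the absolute value are both equivalent to $\max|c_m|$, uniformly in $t$. For $t<t_0$, (W2) holds with $K=2^{t_0}$. ∎

The first step toward Theorem 1 is that a good candidate has a small criterion.

**Lemma 2.** *For every fixed $g$,*
$$Ee^{\Gamma(g)/8}\le\exp\{(1+k(g)+\|f-g\|_1)/2\}.$$

*Proof.* Fix $I$ of level $j$. By (W2), $\|w\|_\infty\le K|I|^{-1/2}\|w\|_2$ on $V_j|_I$. The diagonal entries of the orthogonal projection on this space are thus at most $K^2/|I|$, so its dimension is at most $K^2$.

The set
$$\mathcal W=\{w\in V_j|_I:\ \|w_+\|_1=|I|,\ \|w\|_1\le4|I|\}$$
lies in the sup-norm ball of radius $4K$. It therefore has a $\frac12$-net of at most $Q$ of its own members. If $w^*$ is a net point within $\frac12$ of $w$, then $u=(w^*-\frac12)_+$ satisfies $u\le w_+$ and $\sum u_i\ge|I|/2$.

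Put $\Delta_I=\sum_I(f_i-g_i)_+$. If $H_I(g)>x\ge0$, then for one of these at most $Q$ vectors $u$ we have $\xi_i\ge xu_i/|I|-(f_i-g_i)_+$ for all $i\in I$. Hence

$$P(H_I(g)>x)\le Qe^{\Delta_I-x/2},\qquad Ee^{H_I(g)/4}\le2\sqrt Q\,e^{\Delta_I/2}.$$

Rooms on disjoint intervals are independent. Summing over $\mathcal F$ and $\mathcal C$ gives

$$Ee^{Z(g)/4}\le e^{\|(f-g)_+\|_1/2}\sum_{\mathcal C}\big\{(1+2\sqrt Q)e^{-\gamma/4}\big\}^{|\mathcal C|}=e^{\|(f-g)_+\|_1/2}\sum_{\mathcal C}50^{-|\mathcal C|}.$$

At most $25^t$ connected sets of size $t$ contain a given vertex, since each is traced by a walk around a spanning tree. Assign each component of $\mathcal C$ to one of its anchors. The last sum is then at most $(1+\sum_{t\ge1}2^{-t})^{k(g)+1}=2^{k(g)+1}$.

Next, $N(g)\le\|(g-f)_+\|_1+\#\{i:\xi_i<g_i-f_i\}$. Since $P(\xi_i<x)\le x$ and $e^{1/4}-1<1/3$, we get $Ee^{N(g)/4}\le e^{\|(g-f)_+\|_1}$. Cauchy–Schwarz completes the proof, because $\frac18+\frac12\log2<\frac12$. ∎

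The second step is that any two candidates with small criteria are close.

**Lemma 3.** *There is $C_0=C_0(S,K)$ such that, for all $y,g,g'\in\mathbb R^n$,*

$$\|g-g'\|_1\le C_0\{\Gamma(g)+\Gamma(g')\}.$$

*Proof.* Put $v=g'-g$. By symmetry we may assume $\sum v_i\ge0$. Let $v^j$ be the projection of $v$ on $V_j$. For $I$ of level $j$, define

$$a(I)=\sum_{i\in I}|v^j_i|,\qquad a_+(I)=\sum_{i\in I}(v^j_i)_+,\qquad\mu(I)=\sum_{i\in I}v^j_i .$$

*Mark* the root and all intervals in the blocks of members of $T(g)\cup T(g')$. The number $m$ of marked intervals is at most $S(2+k(g)+k(g'))$. On an unmarked interval $I$ of level $j<J$ we have $v^{j+1}=v^j$, so $a(I)$ is the sum of $a$ over the two children of $I$.

Set $r=\lceil\log_2(2K)\rceil$ and $B=72\gamma r$. Let $\mathcal A$ consist of the intervals of level less than $J$ that are marked or have $a(I)>B$.

*Step 1: tops and leaves.* Under the parent–child edges, $\mathcal A$ is a forest. Call the largest interval of each tree its *top*. A top $R$ other than the root has an unmarked parent with $a\le B$. Hence $a(R)\le B$, and $R$ must be marked. In particular there are at most $m$ tops.

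A *leaf* is an interval outside $\mathcal A$ whose parent is in $\mathcal A$. A leaf $L$ that is not a singleton has $a(L)\le B$. Call a leaf *clean* if it contains no member of $\mathcal A$. Clean leaves are pairwise disjoint, and $v=v^j$ on a clean leaf of level $j$.

At most $m$ leaves are not clean. Indeed, a maximal member of $\mathcal A$ inside such a leaf is a top. That top determines the leaf, which is the last of its consecutive ancestors outside $\mathcal A$.

For each point $i$, the smallest leaf containing $i$, of level $j$ say, satisfies $v_i=v^j_i$. Therefore

$$\|v\|_1\le\sum_{\text{leaves }L}a(L).\tag{2}$$

Now consider the components of $\mathcal A$ in the full graph $G$. Each is a union of trees, and each marked block lies in one component. So each component contains an anchor of $g$ or of $g'$.

Let $\mathcal A_1$ be the union of the components containing an anchor of $g$, and let $\mathcal A_2=\mathcal A\setminus\mathcal A_1$. Then $\mathcal A_1$ is attached to $g$, while $\mathcal A_2$ is attached to $g'$ and omits the root. Let $M_1$ and $M_2$ be the sums of $a(L)$ over their respective leaves.

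*Step 2: the size of $\mathcal A_1$.* We claim that

$$|\mathcal A_1|\le r(2m+3M_1/B).\tag{3}$$

A member of $\mathcal A_1$ with no child in $\mathcal A$ is either marked or has two leaves of total mass greater than $B$. There are at most $m+M_1/B$ such members. The number of *forks*, that is, members with both children in $\mathcal A$, is no larger.

Consequently, at most $r(2m+M_1/B)$ members have a marked interval or a fork in their own tree within $r-1$ generations below them, themselves included.

From any other member $I$, the tree descends along a single unmarked path. Either the path ends within $r-1$ generations, or it reaches an interval $I'$ lying $r$ generations below $I$. In the second case (W2) gives $a(I')\le K2^{-r}a(I)\le a(I)/2$. In both cases the leaves along this stretch carry mass at least $a(I)/2>B/2$. Each leaf is used by at most $r$ intervals $I$, so there are at most $2rM_1/B$ such $I$. This proves (3).

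*Step 3: conservation of mass.* For $I\in\mathcal A_1$, take the sum of $\mu$ over the children of $I$ and subtract $\mu(I)$. Now add these differences over $I\in\mathcal A_1$. The result is zero, because each $\psi_\lambda$ sums to zero and each marked block lies entirely inside or entirely outside $\mathcal A_1$. The sum also telescopes, so

$$\sum_{\text{leaves of }\mathcal A_1}\mu(L)=\sum_{\text{tops of }\mathcal A_1}\mu(R)\ge-Bm .$$

Here we used $\mu(\text{root})\ge0$ and $a(R)\le B$ for the other tops. It follows that $\sum_La_+(L)\ge(M_1-Bm)/2$.

Discard the leaves with $a_+(L)<a(L)/4$ and the leaves that are not clean. The remaining family $\mathcal F$ is disjoint, and

$$\sum_{L\in\mathcal F}a_+(L)\ge M_1/4-3Bm/2.\tag{4}$$

*Step 4: the positive mass fits under the data.* Let $L\in\mathcal F$.

- If $g'\le y$ on $L$, then $v\le y-g$ on $L$, so $a_+(L)\le H_L(g)$.
- If not, and $L$ is not a singleton, then $a_+(L)\le B$.
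- If $L=\{i\}$, then $a_+(L)\le H_L(g)+(g'_i-y_i)_+$.

The set formed by $\mathcal A_1$ and its leaves is attached to $g$ and has at most $3|\mathcal A_1|$ members. Therefore

$$\sum_{L\in\mathcal F}a_+(L)\le Z(g)+3\gamma|\mathcal A_1|+BN(g').$$

With (3), (4) and the choice of $B$, this gives
$$M_1/8\le Z(g)+BN(g')+2Bm .$$

Steps 2–4 also apply to $\mathcal A_2$ and $-v$, with $g$ and $g'$ interchanged. No sign condition is needed there, since $\mathcal A_2$ omits the root. Hence $M_2/8\le Z(g')+BN(g)+2Bm$. By (2), the lemma holds with $C_0=32BS$. ∎

**Proof of Theorem 1.** Let $g$ attain $D(f)$. Since $\Gamma(\hat f)\le\Gamma(g)+1$, Lemma 3 gives
$$\|\hat f-f\|_1\le D(f)+C_0(2\Gamma(g)+1).$$
Lemma 2 gives $P\{\Gamma(g)>4D(f)+8x\}\le e^{-x}$. Both assertions follow. ∎

**Proof of Corollary 1.** Fix $T$ and put $R=E\|P_Ty-f\|_1$. Jensen's inequality gives $\|f-P_Tf\|_1\le R$, and hence $E\|P_T\epsilon\|_1\le2R$.

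The variable $X=(P_T\epsilon)_i$ has $EX^2=(P_T)_{ii}\le1$ and $EX^4\le9(EX^2)^2$. By Hölder's inequality, $E|X|\ge(P_T)_{ii}^{1/2}/3\ge(P_T)_{ii}/3$. Summing over $i$ gives $|T|\le6R$. Thus $D(f)\le1+7R$, and Theorem 1 applies. ∎

Theorem 2 needs one lemma for each direction.

**Lemma 4.** *Let $g,g'\in\mathcal K$, $1\le D\le n$ and $t\ge1$. If $\|g-g'\|_1\le tD$, then $\|g-g'\|_p^p\le Ct^p\rho_p(D)$.*

*Proof.* Put $v=g-g'$ and $\ell=\log(en/D)$. If $D\le\ell$, use $\|v\|_p\le\|v\|_1$.

Otherwise let $q=\lceil D/\ell\rceil\le2D/\ell$. We have $|v|_{(i)}\le10\log(2en/i)$ and $\log(2en/q)\le2\ell$. So the $q$ largest entries contribute at most $Cq\ell^p$, and the others contribute at most $(20\ell)^{p-1}tD$. ∎

Write $\mathbf 1_i$ for the $i$th unit vector.

**Lemma 5.** *Let $I$ be a dyadic interval with $2^s$ points, $s\ge1$. Let the window $\tilde I$ consist of $I$ and $S-1$ intervals of the same level on each side. For $i\in I$ put $u^i=\mathbf 1_i-P\mathbf 1_i$, where $P$ projects on $V_{J-s}$. Then $u^i$ vanishes outside $\tilde I$, and*
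$$k(u^i)\le Ss,\qquad \|u^i-\mathbf 1_i\|_\infty\le K^22^{-s}.$$
*If $f=hu^i$ with $h>0$ and $i$ uniform on $I$, then any list of at most $M$ points computed from the data contains $i$ with probability at most $M2^{-s}e^{(2S-1)K^2h}$.*

*Proof.* The vector $u^i$ is the sum of $\psi_\lambda(i)\psi_\lambda$ over the $s$ finest levels. So (W1) gives its support and sparsity. By (W2), the diagonal entries of $P$ are at most $K^22^{-s}$, and hence all its entries are at most this in absolute value.

Let $f_0=-hK^22^{-s}$ on $\tilde I$ and $f_0=0$ elsewhere. Then $hu^i\ge f_0$. The density of the data under $hu^i$ is therefore at most
$$\exp\sum_l(hu^i_l-f_{0,l})\le e^{(2S-1)K^2h}$$
times the density under $f_0$. Sum the resulting bounds over $i\in I$ and divide by $2^s$. ∎

**Proof of Theorem 2.** *Upper bound.* A union bound gives

$$P(f\notin\mathcal K)\le\sum_i\binom ni\Big(\frac i{en}\Big)^{5i}\le\sum_i\Big(\frac i{en}\Big)^{4i}\le n^{-3}.$$

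Always $\|\tilde f-f\|_p\le\|\xi\|_p+Cn^{1/p}$. By Cauchy–Schwarz, the event $f\notin\mathcal K$ contributes $O(1)$ to the risk.

If $f\in\mathcal K$, then $\|\tilde f-f\|_1\le2\|\hat f-f\|_1$. Apply Lemma 4 with $t=1+2\|\hat f-f\|_1/D$. When $D\ge D(f)$, Theorem 1 bounds all moments of $t$. For $f\in\Theta_k$ take $D=k+1$.

*Lower bound.* We use independent priors on disjoint sets of coordinates, so that Bayes risks add.

First choose between $k/(4S)$ and $k$ finest-level wavelets with disjoint supports. Include each $\psi/\|\psi\|_1$ in $f$ with probability $\frac12$. On its support, the two possible densities have overlap $\int\min(p_0,p_1)=e^{-1/2}$, and the two signals differ by at least $1/(2S)$ in some coordinate. Hence $\mathcal R_p\ge ck$.

Now put $s=\lfloor\min\{k/S,\log_2(n/k)\}\rfloor$. If $2^s<4K^2$, then $\rho_p(k)\le Ck$ and we are done.

Otherwise there is space for $\lfloor k/(Ss)\rfloor$ disjoint windows of Lemma 5. Place an independent spike $hu^i$ in each, with $h=s\log2/\{2(2S-1)K^2\}$. The resulting signal lies in $\Theta_k$.

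On a given window, an estimate with sup-norm error less than $h/4$ has its maximum at $i$. By Lemma 5 this has probability at most $2^{-s/2}\le\frac12$. So each window contributes at least $cs^p$, and $\mathcal R_p\ge cks^{p-1}\ge c\rho_p(k)$. ∎

**Proof of Theorem 3.** Put
$$\ell=\log(n/k),\qquad b=\min(k,\ell),\qquad \Phi=\Phi(k\log2,\ell).$$
Then $b\to\infty$ and $\Phi\asymp kb$. The function $\Phi(\cdot,\cdot)$ is nondecreasing in each argument and homogeneous of degree two. Fix a small $\eta>0$.

*Lower bound.* Apply Lemma 5 on an interval with $2^t$ points, with $h=(1-\eta)t\log2$. List the points where the estimate exceeds $\eta h$.

- If the list has more than $1+\eta^{-2}$ points, the loss is at least $h^2$.
- If it misses $i$, the loss is at least $(1-\eta-2^{-t})_+^2h^2$.

By Lemma 5, one of these events occurs with probability at least $1-(1+\eta^{-2})2^{-\eta t}$. The Bayes risk on the interval is thus at least $(1-\eta)^5(t\log2)^2-C_\eta$ for all $t\ge0$.

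Let $s=\lfloor\log_2(n/k)\rfloor$ and write $k=ms+s'$ with $0\le s'<s$. Use $m$ disjoint intervals with $t=s$ and one more with $t=s'$. They fit, since $m+1\le k$. This gives
$$\mathcal R_2\ge(1-\eta)^5\,\Phi(k\log2,s\log2)-C_\eta k=\{(1-\eta)^5+o(1)\}\Phi .$$

*Upper bound.* We construct a confidence set of small diameter. By Theorem 1 and the preceding proof, there is $C_1$ such that, with probability tending to one uniformly on $\Theta_k$, we have $f\in\mathcal K$ and $\|\tilde f-f\|_1\le C_1k/2$. Put $B=b^{1/3}$ and $q=\lceil C_1k/B\rceil$. Note that $q\log b=o(k)$.

*Step 1: possible positions of spikes.* For $g\in\Theta_k$, let $U$ consist of the root and all dyadic intervals containing a member of $T(g)$. Then $g$ is constant on each dyadic interval outside $U$, and
$$|U|\le1+\sum_{j<J}\min(2^j,k)\le Ck\ell .$$

Remove from $U$ the root, the members of $T(g)$, and the intervals with both children in $U$. These number at most $2k+1$. What is left splits into at most $2k+1$ descending *paths*. Let $U_0$ consist of the removed intervals together with the first $2k$ and the last $2k$ members of each path. Then $|U_0|\le Ckb$.

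For a point $i$, let $A_i$ be the smallest member of $U$ containing it. Let $\pi(i)$ be the set of dyadic intervals outside $U$ that contain it. Define $\mathcal X(g)$ as the family of sets $X$ with

$$|X|\le q,\qquad A_i\in U_0\ \text{ for all } i\in X,\qquad\Big|\bigcup_{i\in X}\pi(i)\Big|\le k+3q .$$

The last union is a forest whose terminal nodes are the points of $X$. It has at most $q$ tops, each a child of a member of $U_0$. Given the tops, it is determined by a depth-first word in the letters *left, right, both, none*. At most $2q$ letters are of the last two kinds. Hence

$$|\mathcal X(g)|\le\binom{2|U_0|}{\le q}\binom{k+3q}{\le2q}2^{k+3q+1}=2^ke^{O(q\log b)}=2^{k+o(k)}.\tag{5}$$

*Step 2: the confidence set.* For $R\in T(g)$, let $\bar g_R$ be the mean of $g$ on $R$, and put $w_R=(\bar g_R-B/|R|-g)_+$ on $R$. Let $Y_R(g)$ be the maximum of $\sum_{R\setminus L}w_R$ over subintervals $L\subseteq R$, possibly empty, such that $w_R\le y-g$ on $R\setminus L$.

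Let $\mathcal G$ be the set of $g\in\Theta_k\cap\mathcal K$ such that $g\le y$, $\|g-\tilde f\|_1\le C_1k/2$, and

$$\sum_{R\in T(g)}Y_R(g)^2+\|(y-g-\ell)_+\|_2^2\le Bk,\tag{6}$$

$$\sum_{i\in X}(y_i-g_i)\le(1+\eta)k\log2\quad\text{for all }X\in\mathcal X(g).\tag{7}$$

We check that $P(f\in\mathcal G)\to1$ uniformly on $\Theta_k$. If $Y_R(f)>x$, then $w_R\le\xi$ on the shortest initial segment, or on the shortest final segment, of $R$ whose $w_R$-mass exceeds $x/2$. So $P(Y_R(f)>x)\le2e^{-x/2}$ and $EY_R(f)^2\le16$. Also $E\|(\xi-\ell)_+\|_2^2=2k$. Thus (6) fails with probability at most $18/B$.

Since $Ee^{(1-1/B)\xi_i}=B$, the bound (5) shows that (7) fails with probability at most
$$2^{k+o(k)}B^q\,2^{-(1-1/B)(1+\eta)k}\to0 .$$

*Step 3: the diameter.* Let $g,g'\in\mathcal G$ and $v=g'-g$. Then $v\le y-g$ and $\|v\|_1\le C_1k$. We show that

$$\|v_+\|_2^2\le(1+\eta)^2\Phi+o(kb).\tag{8}$$

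Call an interval *heavy* if $|\sum_Iv_i|>B$, and *light* otherwise. At most $q$ heavy intervals can be pairwise disjoint. If an interval outside $T(g)\cup T(g')$ has a heavy child, then it is heavy and so is its other child.

The entries with $0<v_i\le B$ contribute at most $BC_1k=o(kb)$. At most $q$ entries exceed $B$. Among these, let $X$ consist of the points $i$ for which $A_i\in U_0$ and all members of $\pi(i)$ are heavy. Here $U$, $U_0$ and $\pi$ refer to $g$.

The forest $\bigcup_X\pi(i)$ has at most $2q$ terminal nodes and forks, and at most $k$ members of $T(g')$. Every other member has a heavy child outside the forest. These children are pairwise disjoint, so there are at most $q$ of them. Hence $X\in\mathcal X(g)$. Splitting $y_i-g_i$ at $\ell$ and using (6) and (7), we get

$$\Big(\sum_Xv_i^2\Big)^{1/2}\le(1+\eta)\Phi^{1/2}+(Bk)^{1/2}.$$

Now let $v_i>B$ and $i\notin X$. We find a light $R\in T(g')$ and a set $L\subset R$, depending only on $R$, such that $L$ is empty or a light interval, $i\in R\setminus L$, and $g=\bar g_R$ on $R\setminus L$.

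- If $\pi(i)$ has a light member, let $R$ be the smallest one and take $L=\emptyset$. Then $R\notin U$, and $R$ is light with a heavy child, so $R\in T(g')$.
- Otherwise $A_i\notin U_0$, so $A_i$ lies on a path with at least $2k$ members above it and $2k$ below it. Any $2k$ consecutive members of a path include a light one. For if not, they would have at least $k-1>q$ disjoint heavy children off the path. So the smallest light interval $R$ containing $i$ is on the path, and again $R\in T(g')$. Take for $L$ the lowest light member of the path. It lies strictly below $A_i$, so $i\notin L$. Finally, $g=\bar g_R$ on $R\setminus L$, because no member of the path is in $T(g)$ and $g$ is constant on each child off the path.

Since $R$ is light, $|\bar g'_R-\bar g_R|\le B/|R|$. Take $w_R$ to be the function built from $g'$. On $R\setminus L$ we have $y\ge\bar g_R$ and $y\ge g'$, so
$$w_R\le y-g',\qquad v_-\le w_R+2B/|R| .$$
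Also $\sum_{R\setminus L}v_i\le2B$. Therefore $\sum_{R\setminus L}(v_i)_+\le Y_R(g')+4B$.

All remaining entries together thus contribute at most
$$\sum_{R\in T(g')}(Y_R(g')+4B)^2=O(B^2k)=o(kb).$$
This proves (8). By symmetry, the squared Euclidean diameter of $\mathcal G$ is at most $2(1+\eta)^2\Phi+o(kb)$.

*Step 4: the estimator.* By Jung's theorem, a Euclidean set of diameter $d$ lies in a ball of radius $d/\sqrt2$. Estimate $f$ by the center of the smallest ball containing $\mathcal G$, or by $\tilde f$ if $\mathcal G$ is empty. When $f\in\mathcal G$, the loss is at most $(1+\eta)^2\Phi+o(kb)$.

The center lies in the closed convex hull of $\mathcal G$. By Lemma 4, its squared distance from $\tilde f$ is therefore $O(kb)$. By the proof of Theorem 2, $\|\tilde f-f\|_2^2/(kb)$ has a bounded second moment on $\{f\in\mathcal K\}$, and the event $f\notin\mathcal K$ contributes $O(1)$ to the risk. So the event $f\notin\mathcal G$ contributes $o(kb)$. Let $\eta\to0$. ∎

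**Proof of Proposition 1.** Take $m\ge n/(4S)$ finest-level wavelets with disjoint supports. For large $n$ they are translates of one fixed vector.

(a) Fix $h>0$. Under $f=0$, the likelihood ratios of the $m$ signals $h\psi_\lambda$ are i.i.d. with mean one, so their average tends to 1 in $L^1$. The uniform mixture of these signals is thus asymptotically indistinguishable from $f=0$. Since $\|h\psi_\lambda\|_1\ge h$, it follows that $\liminf\mathcal R_1(1,n)\ge h/4$. As $h$ is arbitrary, $\mathcal R_1(1,n)\to\infty$.

(b) Each of these wavelets has an entry of absolute value at least $(2S)^{-1/2}$. Its noise coefficient $z$ has variance one and satisfies $P(|z|>x)\ge ce^{-Cx}$.

Suppose all $m$ thresholds are at most $c'\log n$, with $c'$ small. At $f=0$, the expected number of these estimated coefficients exceeding 1 in absolute value is at least $\sqrt n$. Both risks are then at least $\sqrt n$.

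Otherwise some threshold exceeds $c'\log n$. A coefficient of size $\frac12c'\log n$ placed there is set to zero with probability tending to one. ∎
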